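# Ergodicity of the No-U-Turn Sampler with Applications to Non-smooth Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-U-Turn Sampler (NUTS) is the default form of Hamiltonian Monte Carlo in Bayesian learning. Its general convergence guarantees assume a globally Lipschitz gradient and further conditions on the step size or the target, which excludes posteriors of ReLU networks. We remove these assumptions. NUTS converges in total variation from almost every initial point, at every step size, for every positive density that is differentiable almost everywhere. Its Dirichlet form is always at least half that of the Metropolis-adjusted Langevin algorithm. We deduce geometric ergodicity for composite log-concave targets on the whole stability interval of the integrator. For ReLU networks, we also show that Hamiltonian Monte Carlo with a fixed number of steps converges from every initial point, for all but finitely many step sizes.

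## 1 Introduction

Hamiltonian Monte Carlo (HMC) samples from a density $\pi=e^{-U}$ on $\mathbb R^d$ by attaching a Gaussian momentum to the current position and following the *leapfrog recursion*

$$q_{j+1}=2q_j-q_{j-1}-h^2g(q_j). \tag{1}$$

Here $h>0$ is the step size, and the *force* $g$ is usually the gradient of the potential $U$. The number of steps is either fixed or chosen anew in each iteration by the *No-U-Turn Sampler* (Hoffman & Gelman, 2014; Betancourt, 2017).

Both samplers leave $\pi$ invariant, but this does not imply that they converge to it. For $U(q)=q^2/2$ and $h=\sqrt2$, two steps give $q_2=-q_0$ whatever the momentum. Existing proofs exclude such behaviour by controlling how the end point depends on the momentum. This control is lost for long trajectories, for potentials that grow faster than quadratically, and for activations such as ReLU, which make $g$ discontinuous. For ReLU networks, Dinh et al. (2024) study the validity and the integration error of HMC. To our knowledge, it has remained open whether NUTS is ergodic at every step size, even for general smooth targets.

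We prove that it is, without any continuity of the force. The proof integrates over all trajectories at once, so that null sets can be discarded, and compares NUTS with a single leapfrog step. The comparison is quantitative and yields spectral gaps. We then turn to non-smooth potentials, namely composite potentials and neural network posteriors. For the latter we also treat a fixed number of steps.

## 2 Background on HMC and Markov Chains

Throughout, $U:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^d$ are Borel, and $\pi=e^{-U}$ has integral one. Thus $\pi$ and Lebesgue measure have the same null sets. We use the identity mass matrix, to which any other constant one reduces by a linear change of coordinates.

The leapfrog map $\Phi(q,p)=(q',p')$ is given by

$$q'=q+hp-\tfrac{h^2}{2}g(q),\qquad p'=p-\tfrac h2\big(g(q)+g(q')\big).$$

It is a composition of three shears. Hence it is a Borel bijection, and it preserves Lebesgue measure by Fubini's theorem. For $z=(q,p)$ and $j\in\mathbb Z$, write

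$$(q_j,p_j)=\Phi^j(z),\qquad w_j=\pi(q_j)\varphi(p_j),\qquad f_j=f(q_j),$$

where $\varphi$ is the standard normal density. The positions satisfy (1). Each map $z\mapsto(q_j,q_{j+1})$ is a bijection with

$$dq_j\,dq_{j+1}=h^d\,dz. \tag{2}$$

The kernel $H_T$ of HMC with $T$ steps draws $p\sim\varphi$ and moves from $q$ to $q_T$ with probability $\min\{1,w_T/w_0\}$. It is $\pi$-reversible, since $\Phi^T$ followed by a momentum flip is a measure-preserving involution. The kernel $M=H_1$ is the *Metropolis-adjusted Langevin algorithm* (MALA).

To describe NUTS, call $B=\{a,\dots,a+2^k-1\}$ a *block of level $k$*, and put $W(B)=\sum_{j\in B}w_j$.

**Definition 1 (Stopping rule).** A *stopping rule* is a sequence of Borel sets $R_k\subseteq\mathbb R^{2d}$ with $R_0=\emptyset$. The block $B$ *turns* if $\Phi^a(z)\in R_k$. It is *clean* if neither $B$ nor any block obtained from it by repeated halving turns.

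This covers every criterion computed from the states in a block, including the original U-turn criterion and the generalized one used in Stan.

Fix a maximal depth $K\ge1$. NUTS draws $p\sim\varphi$, sets $B=\{0\}$ and $j=0$, and repeats the following steps.

1. Stop if $B$ turns or has level $K$.
2. Choose by a fair coin one of the two adjacent blocks $B'$ of the same level. Stop if $B'$ is not clean.
3. With probability $\min\{1,W(B')/W(B)\}$, replace $j$ by an index drawn from $B'$ proportionally to the weights. Then replace $B$ by $B\cup B'$.

The output is $q_j$. This is NUTS with *biased progressive sampling*, the default in practice, and we denote its kernel by $P_{\rm b}$. Using the probability $W(B')/W(B\cup B')$ in step 3 gives the *multinomial* kernel $P_{\rm m}$. The letter $P$ stands for either one.

For a $\pi$-reversible kernel $Q$, the *Dirichlet form* and the *spectral gap* are

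$$\mathcal E_Q(f)=\tfrac12\iint\big(f(x)-f(y)\big)^2\,\pi(dx)Q(x,dy),\qquad \gamma(Q)=\inf_f\frac{\mathcal E_Q(f)}{\operatorname{Var}_\pi f}.$$

The kernel is *irreducible* if it reaches every set of positive measure from every point with positive probability. It is *geometrically ergodic* if $\|Q^n(x,\cdot)-\pi\|_{\rm TV}\le C(x)\rho^n$ for some $\rho<1$ and almost every (a.e.) $x$.

## 3 Ergodicity of NUTS

The closest earlier work is that of Durmus et al. (2023), which builds on the analysis of HMC by Durmus et al. (2020). They prove ergodicity of NUTS for a globally Lipschitz gradient under additional hypotheses, such as a bound on the step size in terms of the depth, or analyticity together with a tail condition. Geometric ergodicity needs further tail conditions. Gruffaz et al. (2026) continue this analysis for both variants. Mixing times for Gaussian targets are given there and by Bou-Rabee & Oberdörster (2024).

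The main difficulty is that $P_{\rm b}$ can give probability zero to the neighbours $q_{\pm1}$, and only these depend on $p$ in a simple way. Durmus et al. (2023) reach a neighbour in two iterations and use continuity. We replace this by an inequality between quadratic forms on each block.

### 3.1 Comparison with a Single Leapfrog Step

The following theorem needs no relation between $g$ and $U$ (see Appendix A for the proof).

**Theorem 2 (Comparison).** *For every force, step size, depth and stopping rule, both NUTS kernels are $\pi$-reversible, and*

$$\mathcal E_{P_{\rm b}}(f)\ \ge\ \mathcal E_{P_{\rm m}}(f)\ \ge\ \tfrac12\,\mathcal E_M(f)\qquad\big(f\in L^2(\pi)\big).$$

*Here $M$ uses the same force and step size.*

Reversibility is known (Andrieu et al., 2020). The new part is the pair of inequalities. They give $\gamma(P)\ge\gamma(M)/2$. Applied to indicator functions, they transfer every conductance bound for MALA to NUTS with a loss of a factor two.

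They also order the asymptotic variances $v_Q(f)$ of ergodic averages, as in Tierney (1998). For centred $f$ one has $v_Q(f)+\operatorname{Var}_\pi f=2\sup_u\{2\langle f,u\rangle_\pi-\mathcal E_Q(u)\}$, and hence

$$v_{P_{\rm b}}(f)\le v_{P_{\rm m}}(f)\le 2v_M(f)+\operatorname{Var}_\pi f.$$

In particular, biased progressive sampling never has larger asymptotic variance than multinomial sampling. The factor two is the one between the acceptance rules of Barker and Metropolis (Łatuszyński & Roberts, 2013).

### 3.2 Convergence at Every Step Size

We call the force *consistent* if, at almost every point, $U$ is differentiable with gradient $g$. Every locally Lipschitz potential has a consistent force. Our main result is the following (see Appendix A for the proof).

**Theorem 3 (Ergodicity).** *Let the step size, the depth and the stopping rule be arbitrary, and let $(X_n)$ be the chain with kernel $P$.*

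*(a) For every $f\in L^1(\pi)$ and a.e. initial point, $\frac1n\sum_{i<n}f(X_i)\to\int f\,d\pi$ almost surely.*

*(b) If $g$ is consistent, then $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for a.e. $x$.*

*(c) If $g$ is consistent and $\gamma(M)>0$, then $P$ is geometrically ergodic.*

Part (a) also applies to clipped or surrogate gradients. By part (c), geometric ergodicity of MALA implies that of NUTS at the same step size, regardless of the depth.

### 3.3 Irreducibility

Theorem 3 leaves open whether some null set can trap the chain with certainty. A weak regularity condition excludes this.

**Definition 4.** A map is *piecewise Lipschitz* if its domain is a countable union of Borel sets, on each of which it is Lipschitz.

**Examples.**

1. Every locally Lipschitz map is piecewise Lipschitz.
2. Sums and compositions of piecewise Lipschitz maps are piecewise Lipschitz.
3. The gradient returned by backpropagation through a ReLU network with a smooth loss is piecewise Lipschitz, for any fixed value assigned to $\mathrm{ReLU}'(0)$.

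**Theorem 5 (Irreducibility).** *If $g$ is piecewise Lipschitz, then $P$ is irreducible for every step size, depth and stopping rule. For $n=\lfloor\log_2d\rfloor+1$ and every $x$, the measure $P^n(x,\cdot)$ has a non-zero absolutely continuous part.*

The reason is that two consecutive positions determine the whole trajectory. A suitable choice between them therefore halves the number of directions in which the law of the chain is degenerate (see Appendix A for the proof).

## 4 Non-smooth Potentials

### 4.1 Composite Potentials

Let $U=U_0+V$, where $U_0$ is convex with $L$-Lipschitz gradient, $L>0$, and $V$ is $G$-Lipschitz. Convex $V$ covers the Bayesian lasso and hinge or quantile losses. Non-convex $V$ covers one-hidden-layer ReLU networks with fixed output weights, a Lipschitz loss and a Gaussian prior.

Let $\psi$ be the *Cheeger constant* of $\pi$. It is the largest number such that

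$$\pi(S_3)\ge\psi\,\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$$

for all Borel partitions $S_1,S_2,S_3$ of $\mathbb R^d$. It is positive for every log-concave density (Bobkov, 1999). Combining Theorems 2 and 3 with an estimate for MALA gives the following (see Appendix B.1 for the proof).

**Theorem 6.** *Let $g$ be consistent, and suppose that $V$ is convex or that $U_0$ is strongly convex. If $\theta:=1-h^2L/4>0$, then NUTS is geometrically ergodic for every depth and stopping rule. If $V$ is convex, then with universal constants $c,C>0$,*

$$\gamma(P)\ \ge\ c\,\min\{1,h\psi\}^2\,\exp\!\big(-Ch^2(L+G^2)d/\theta\big).$$

The condition $h<2/\sqrt L$ is the usual stability condition of the leapfrog integrator. The threshold is sharp, since for every larger $h$ the conclusion fails for a Gaussian target (Example B.1). The choice $h^{-2}=(L+G^2)d$ gives a gap of order at least $\min\{1,\psi^2/((L+G^2)d)\}$.

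### 4.2 Neural Network Posteriors

With a fixed number of steps, some step sizes must be excluded, as the example in the introduction shows. For the following class, very few need to be.

**Definition 7.** The force is *piecewise analytic* if there are countably many disjoint open sets $O_i$, covering $\mathbb R^d$ up to a null set, and real-analytic functions $U_i:\mathbb R^d\to\mathbb R$ such that $U=U_i$ and $g=\nabla U_i$ on $O_i$. It is *of finite type* if only finitely many functions $U_i$ occur, and each is built from polynomials, $\exp$ and $\log$.

Consider a network of any depth with ReLU, Leaky ReLU or ELU activations, finitely many data points, squared or cross-entropy loss, and a Gaussian or Laplace prior. For each activation pattern, the pre-activations are analytic functions of the weights. Remove the coordinate hyperplanes and the zero sets of those pre-activations that do not vanish identically. These form a closed null set, and the pattern is constant on each remaining component. Hence the gradient of the negative log-posterior, extended arbitrarily to the removed set, is of finite type.

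**Theorem 8.** *Let $g$ be piecewise analytic. Outside a countable set of step sizes, $H_T$ and NUTS converge to $\pi$ in total variation from every initial point, for all $T$, $K$ and stopping rules. If $g$ is of finite type, then for fixed $T$ or $K$ there are only finitely many exceptional step sizes.*

In the finite-type case, all sufficiently small step sizes are therefore admissible, although $g$ need not be continuous or of linear growth (see Appendix B.2 for the proof). Table 1 collects the results.

*Table 1. Conditions and conclusions.*

| Condition | Sampler | Step sizes | Conclusion |
|---|---|---|---|
| None | NUTS | all | averages converge, a.e. start |
| Consistent force | NUTS | all | TV convergence, a.e. start |
| Piecewise Lipschitz force | NUTS | all | irreducibility |
| Composite, as in Theorem 6 | NUTS | $h<2/\sqrt L$ | geometric ergodicity |
| ReLU network posterior | HMC, NUTS | all but finitely many | TV convergence, every start |

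## 5 Conclusion

NUTS is ergodic without continuity of the gradient and without restrictions on the step size or the depth. Per iteration, its spectral gap is at least half that of MALA. An iteration can cost up to $2^K$ gradient evaluations, however, so our bounds do not show that long trajectories are faster. Acceleration of the kind proved for randomized HMC by Bou-Rabee (2026) requires other arguments. We have also kept the tuning parameters fixed, and we have not modelled divergence checks that refer to the energy of the initial state.

## References

Andrieu, C., Lee, A., and Livingstone, S. A general perspective on the Metropolis–Hastings kernel. arXiv:2012.14881, 2020.

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.

Betancourt, M. A conceptual introduction to Hamiltonian Monte Carlo. arXiv:1701.02434, 2017.

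Bierstone, E. and Milman, P. D. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

Bobkov, S. G. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

Bou-Rabee, N. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.

Bou-Rabee, N. and Oberdörster, S. Mixing of the No-U-Turn Sampler and the geometry of Gaussian concentration. arXiv:2410.06978, 2024.

Dinh, V. C., Ho, L. S. T., and Nguyen, C. V. Hamiltonian Monte Carlo on ReLU neural networks is inefficient. *NeurIPS*, 2024.

Durmus, A., Moulines, É., and Saksman, E. Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.*, 2020.

Durmus, A., Gruffaz, S., Kailas, M., Saksman, E., and Vihola, M. On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460, 2023.

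Dwivedi, R., Chen, Y., Wainwright, M. J., and Yu, B. Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR*, 2019.

Gruffaz, S., Kim, K., et al. A theoretical comparison of No-U-Turn Sampler variants. Preprint, 2026.

Hoffman, M. D. and Gelman, A. The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. *JMLR*, 2014.

Koenen, N., Wright, M. N., Maaß, P., and Behrmann, J. Generalization of the change of variables formula with applications to residual flows. *ICML Workshop INNF+*, 2021.

Łatuszyński, K. and Roberts, G. O. CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.*, 2013.

Lawler, G. F. and Sokal, A. D. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 1988.

Roberts, G. O. and Rosenthal, J. S. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 1997.

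Roberts, G. O. and Tweedie, R. L. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Probab.*, 2001.

Tierney, L. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 1998.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

## Appendix A. Ergodicity of NUTS

Let $Q_B(i,j)$ be the probability that NUTS, started at the index $i$, returns $j$, given that its final block is $B$. For the multinomial variant, $Q_B(i,j)=w_j/W(B)$. For the biased variant, $Q_{\{i\}}(i,i)=1$, and if $B$ has halves $B'\ni i$ and $B''$, then

$$Q_B(i,j)=\begin{cases}\alpha\,w_j/W(B''),& j\in B'',\\ (1-\alpha)\,Q_{B'}(i,j),& j\in B',\end{cases}\qquad \alpha=\min\Big\{1,\frac{W(B'')}{W(B')}\Big\}.$$

In both variants, $Q_B(i,j)>0$ whenever $i$ and $j$ lie in different halves. Write $\bar f_B=\sum_{i\in B}w_if_i/W(B)$.

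**Lemma A.1.** *The matrix $w_iQ_B(i,j)$ is symmetric, and*

$$\tfrac12\sum_{i,j\in B}w_iQ_B(i,j)(f_i-f_j)^2\ \ge\ \sum_{i\in B}w_i(f_i-\bar f_B)^2,$$

*with equality for the multinomial variant.*

*Proof.* The multinomial case is immediate. In the biased case, $w_iQ_B(i,j)=w_iw_j/\max\{W(B'),W(B'')\}$ for indices in different halves. Symmetry within a half follows by induction on the level.

Given symmetry, the inequality is equivalent to

$$\sum_{i,j}w_iQ_B(i,j)f_if_j\le W(B)\bar f_B^{\,2}.$$

This is an equality at level zero. For the induction step, let the halves have weights $W'\ge W''$ and means $a$ and $b$. The lighter half is always left, and the heavier one is retained with probability $1-W''/W'$. By the induction hypothesis, the left side is at most

$$(W'-W'')a^2+2W''ab=W'a^2+W''b^2-W''(a-b)^2.$$

The right side equals

$$W'a^2+W''b^2-\frac{W'W''}{W'+W''}(a-b)^2,$$

which is at least as large. ∎

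**Proof of Theorem 2.** Let $B=\{a,\dots,a+2^k-1\}$ contain $0$, where $1\le k\le K$. Exactly one sequence of $k$ coins leads from $\{0\}$ to $B$. Along this sequence, the algorithm reaches $B$ if and only if both halves of $B$ are clean. It then stops with probability one if $B$ turns or $k=K$. Otherwise it stops with probability equal to half the number of adjacent blocks that are not clean.

None of these conditions refers to the position of $0$ in $B$. Hence $B$ is the final block with probability $2^{-k}\sigma_k(\Phi^az)$, for a Borel function $\sigma_k$ with values in $\{0,\frac12,1\}$. The first doubling always succeeds, so the final block never has level zero.

Put $B_k=\{0,\dots,2^k-1\}$. Sum over $a=-i$ with $i\in B_k$, and substitute $z\mapsto\Phi^iz$ in each term. For every Borel $F\ge0$, this gives

$$\iint F(x,y)\,\pi(dx)P(x,dy)=\sum_{k=1}^K2^{-k}\int\sigma_k(z)\sum_{i,j\in B_k}w_iQ_{B_k}(i,j)\,F(q_i,q_j)\,dz. \tag{3}$$

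The functions $\sigma_k$ are the same for both variants. Thus Lemma A.1 yields reversibility and

$$\mathcal E_{P_{\rm b}}(f)\ge\mathcal E_{P_{\rm m}}(f)=\sum_k2^{-k}\int\sigma_k(z)\sum_{i\in B_k}w_i(f_i-\bar f_{B_k})^2\,dz.$$

Split $B_k$ into the pairs $\{i,i+1\}$ with $i$ even. For every real $t$,

$$w_0(f_0-t)^2+w_1(f_1-t)^2\ \ge\ \frac{w_0w_1}{w_0+w_1}(f_0-f_1)^2=:e(z).$$

The pair $\{i,i+1\}$ therefore contributes at least $e(\Phi^iz)$. Substituting back, we obtain

$$\mathcal E_{P_{\rm m}}(f)\ge\int e(z)\sum_k\ \sum_{i\in B_k\text{ even}}2^{-k}\sigma_k(\Phi^{-i}z)\,dz.$$

The double sum is the probability that the left end point of the final block is even. Doublings after the first change this end point by even numbers. So the event occurs exactly when the first coin selects $\{1\}$, and its probability is $\frac12$. Finally, $w_0w_1/(w_0+w_1)\ge\frac12\min\{w_0,w_1\}$, so

$$\mathcal E_{P_{\rm m}}(f)\ge\tfrac14\int\min\{w_0,w_1\}(f_0-f_1)^2\,dz=\tfrac12\mathcal E_M(f).\qquad∎$$

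The next lemma belongs to the general theory of Markov chains. We include a proof because it does not presuppose irreducibility.

**Lemma A.2.** *Let $Q$ be $\pi$-reversible, and suppose that*

*(i) $Qf=f$ in $L^2(\pi)$ only for constant $f$;*

*(ii) $\pi(dx)Q(x,dy)$ is not singular with respect to $\pi\otimes\pi$;*

*(iii) $Qf=-f$ in $L^2(\pi)$ only for $f=0$.*

*Then $\|Q^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for a.e. $x$. If also $\gamma(Q)>0$, then $Q$ is geometrically ergodic.*

*Proof.* By (i), (iii) and the spectral theorem, $Q^nu\to\int u\,d\pi$ in $L^2(\pi)$. By approximation, the same holds in $L^1(\pi)$. Hence absolutely continuous initial laws stay absolutely continuous and converge to $\pi$ in total variation.

Let $Q^n_{\rm s}(x,\cdot)$ be the singular part of $Q^n(x,\cdot)$, which is measurable in $x$, and let $s_n(x)$ be its mass. Then

$$s_{n+m}(x)\le\int Q^n_{\rm s}(x,dy)\,s_m(y). \tag{4}$$

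Thus $s_n$ decreases to a function $s$ with $s\le Qs$. Integrating against $\pi$ gives $s=Qs$ a.e. By (i), $s$ equals a constant $c$ a.e., and $c<1$ by (ii). By invariance, $Q^n(x,\{s\ne c\})=0$ for a.e. $x$. Letting $m\to\infty$ and then $n\to\infty$ in (4) gives $c\le c^2$, so $c=0$. The first claim follows from

$$\limsup_m\|Q^{n+m}(x,\cdot)-\pi\|_{\rm TV}\le s_n(x).$$

Now let $\gamma(Q)>0$, and suppose that $-1$ lies in the spectrum. Choose unit vectors $f^{(n)}$ with $\|Qf^{(n)}+f^{(n)}\|_2\to0$. Since $\big||a|-|b|\big|\le|a+b|$,

$$\mathcal E_Q(|f^{(n)}|)\le\langle f^{(n)},f^{(n)}+Qf^{(n)}\rangle_\pi\to0.$$

The gap forces $|f^{(n)}|\to1$ in $L^2(\pi)$. So $u_n=\operatorname{sign}f^{(n)}$ satisfies $\|u_n-f^{(n)}\|_2\to0$, and $\|Q^ku_n-Q^{k+1}u_n\|_2\to2$ for each fixed $k$. But the first claim and dominated convergence give

$$\sup_{|u|\le1}\|Q^ku-Q^{k+1}u\|_2\to0\qquad(k\to\infty),$$

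a contradiction. Hence $Q$ has norm less than one on centred functions.

The set of points from which $Q$ converges has full measure, so it contains an absorbing set of full measure. On that set, $Q$ is irreducible and aperiodic. For such reversible chains, norm less than one on centred functions is equivalent to geometric ergodicity (Roberts & Rosenthal, 1997; Roberts & Tweedie, 2001). ∎

We also need the energy error of one step. With $x=q_0$ and $y=q_1$, we have $p_0=(y-x)/h+hg(x)/2$ and $p_1=(y-x)/h-hg(y)/2$. Hence $\Delta:=\log(w_0/w_1)$ satisfies

$$\Delta=U(y)-U(x)-\tfrac12(y-x)\cdot\big(g(x)+g(y)\big)+\tfrac{h^2}8\big(|g(y)|^2-|g(x)|^2\big). \tag{5}$$

**Proof of Theorem 3.** We verify the conditions of Lemma A.2.

*Condition (i).* If $Pf=f$, then $\mathcal E_M(f)=0$ by Theorem 2. Thus $f_0=f_1$ for a.e. $z$. By (2), $f(x)=f(y)$ for a.e. pair $(x,y)$, so $f$ is constant. The stationary chain is therefore ergodic, and Birkhoff's theorem gives (a).

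*Condition (ii).* Taking $F=1$ in (3) shows that some $\sigma_k$ is positive on a set of positive measure. Keep only the term with this $k$, $i=2^{k-1}-1$ and $j=i+1$. These indices lie in different halves, so the term defines a non-zero measure. By (2), it is absolutely continuous.

*Condition (iii).* Let $g$ be consistent, and suppose that $Pf=-f\neq0$. Then $f(X_1)=-f(X_0)$ almost surely in stationarity. By (i), $|f|$ is constant, so we may assume that $f$ takes the values $\pm1$. The set $A=\{f=1\}$ has $\pi(A)=\frac12$.

By (3), and because $\Phi$ preserves null sets, the following holds for a.e. $z$: in every possible final block $B$, we have $f_i=-f_j$ whenever $Q_B(i,j)>0$.

Take such a $z$ with $q_0\in A$ and $q_1\notin A$. Let $B$ be a possible final block for which the first coin selects $\{1\}$. If $B$ had level at least two, then $0$ and $1$ would lie in the same half. Any $j$ in the other half would give $f_0=-f_j=f_1$, which is false. So $B=\{0,1\}$, and $Q_B(0,0)=Q_B(1,1)=0$. This is impossible for the multinomial variant. For the biased variant it means $w_0=w_1$.

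Put $\Gamma(x)=2U(x)-x\cdot g(x)+h^2|g(x)|^2/4$. By (2) and (5),

$$\Gamma(x)+y\cdot g(x)=\Gamma(y)+x\cdot g(y)\qquad\text{for a.e. }(x,y)\in A\times A^c.$$

Choose $d+1$ affinely independent points $y$ for which this holds for a.e. $x\in A$. Solving the resulting linear system shows that $\Gamma$ and $g$ agree with affine functions a.e. on $A$. Write $g(x)=Sx+a$ there. Then $U$ agrees a.e. on $A$ with a quadratic polynomial whose Hessian is $\frac12(S+S^\top)-\frac{h^2}4S^\top S$.

At a.e. point of $A$, the gradient of this polynomial equals $\nabla U=g$, by the Lebesgue density theorem. Hence the Hessian equals $S$. Taking traces gives $\operatorname{tr}S^\top S=0$, so $g=a$ a.e. on $A$. In the same way, $g$ equals a constant $b$ a.e. on $A^c$.

Now (5) with $\Delta=0$ shows that $U(x)-\frac12(a+b)\cdot x$ is a.e. constant on $A$ and on $A^c$. Then $e^{-U}$ is not integrable, a contradiction.

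Lemma A.2 now gives (b). Together with $\gamma(P)\ge\gamma(M)/2$, it gives (c). ∎

**Proof of Theorem 5.** A piecewise Lipschitz map $Y$ on a Euclidean space has an approximate derivative $DY$ a.e. On each piece, it is the derivative of a Lipschitz extension. We use two facts.

First, if $\Psi$ is piecewise Lipschitz, then $\operatorname{rank}D(\Psi\circ Y)\le\operatorname{rank}DY$ a.e. Indeed, on each of countably many pieces,

$$|\Psi(Y(u))-\Psi(Y(v))|\le C|Y(u)-Y(v)|.$$

At density points where both derivatives exist, this gives $\ker DY\subseteq\ker D(\Psi\circ Y)$.

Second, if $DY$ is surjective a.e., then preimages of null sets under $Y$ are null, by the coarea formula.

Fix $x$. We construct piecewise Lipschitz maps $Y_n(u_1,\dots,u_n)$ of the first $n$ momenta. Given these momenta, the chain will visit $Y_1,\dots,Y_n$ with positive probability. Write $r_n=\operatorname{rank}DY_n$, and start with $Y_0=x$ and $r_0=0$.

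Consider the trajectory of $z=(Y_n,u_{n+1})$, regarded as a function of $(u_1,\dots,u_{n+1})$. Let all coins select the right-hand block. The final block is then $B_k$ for a Borel function $k\ge1$.

If $k=1$, put $Y_{n+1}=q_1$. Its derivative in $u_{n+1}$ is $hI$, so $r_{n+1}=d$.

If $k\ge2$, let $j=2^{k-1}$. Both $j$ and $j+1$ lie in the half not containing $0$, so both have positive probability. The point $z$ is a piecewise Lipschitz function of $(q_j,q_{j+1})$. The first fact gives, almost everywhere,

$$r_n+d=\operatorname{rank}Dz\le\operatorname{rank}Dq_j+\operatorname{rank}Dq_{j+1}.$$

Let $Y_{n+1}$ be whichever of $q_j$ and $q_{j+1}$ has the larger rank, using Borel versions of the derivatives.

The resulting map is piecewise Lipschitz, and in both cases $d-r_{n+1}\le(d-r_n)/2$ a.e. Hence $r_n=d$ a.e. once $2^n>d$. The measure $P^n(x,\cdot)$ dominates the image under $Y_n$ of a measure with positive density. By the second fact, this image is absolutely continuous. By Theorem 3(a), any set of positive measure is reached from a.e. point, and hence from $x$. ∎

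## Appendix B. Non-smooth Potentials

### B.1 Composite Potentials

**Proof of Theorem 6.** By Theorems 2 and 3(c), it suffices to bound $\gamma(M)$ from below. We bound the energy error uniformly in the position and then use the standard conductance argument (Dwivedi et al., 2019; Andrieu et al., 2024).

By (2) and (5), changing $g$ on a null set does not change $\mathcal E_M$. We may therefore assume that $g=\nabla U_0+g_V$ everywhere, where $|g_V|\le G$, and where $g_V$ is a subgradient of $V$ if $V$ is convex.

*Energy error.* Let $\delta=y-x=hp-h^2g(x)/2$. Substituting $h^2g(x)=2(hp-\delta)$ into (5) gives

$$\Delta=-D_0-D_V+\tfrac h2\,p\cdot\big(g(y)-g(x)\big)+\tfrac{h^2}8|g(y)-g(x)|^2,$$

where

$$D_0=U_0(x)-U_0(y)+\delta\cdot\nabla U_0(y),\qquad D_V=V(x)-V(y)+\delta\cdot g_V(y).$$

We claim that $-\frac\theta2D_0-D_V\le b$ for a constant $b\ge0$. If $V$ is convex, take $b=0$. If $U_0$ is $m$-strongly convex, then $D_0\ge m|\delta|^2/2$ and $D_V\ge-2G|\delta|$, so $b=4G^2/(\theta m)$ works.

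Put $t=|\nabla U_0(y)-\nabla U_0(x)|$. Convexity and smoothness give $D_0\ge t^2/(2L)$. Also $|g(y)-g(x)|\le t+2G$. Applying the first bound to the remaining term $(1-\frac\theta2)D_0$, we obtain

$$\Delta\le b-\frac{\theta t^2}{4L}+\frac t2\big(h^2G+h|p|\big)+\frac{h^2G^2}2+hG|p|.$$

Maximizing over $t$ and using $h^2L<4$ yields $\Delta\le\bar\Delta(|p|)$, where

$$\bar\Delta(r)=b+\frac{h^2Lr^2}{2\theta}+\frac{3h^2G^2}\theta+hGr.$$

*Overlap.* Let $|x-x'|\le h$. The map $x\mapsto x-\frac{h^2}2\nabla U_0(x)$ is non-expansive, because $h^2/2<2/L$. So the proposal means at $x$ and $x'$ differ by at most $h+h^2G$. Write a proposed point as their midpoint plus $h\xi$. The corresponding momenta are $\xi\pm v$, with $|v|\le(1+hG)/2$.

The common mass of $M(x,\cdot)$ and $M(x',\cdot)$ is thus at least

$$\int\varphi(\xi)\exp\Big(-|\xi\cdot v|-\tfrac12|v|^2-\bar\Delta(|\xi|+|v|)\Big)d\xi.$$

We have $\mathbb E|\xi\cdot v|\le|v|$, $\mathbb E|\xi|\le\sqrt d$ and $\mathbb E(|\xi|+|v|)^2\le3d+h^2G^2$. By Jensen's inequality and $h^2L<4$, the integral is at least

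$$\omega:=\exp\big(-b-C_0-C_0h^2(L+G^2)d/\theta\big)$$

for a universal constant $C_0$.

*Conductance.* Let $\pi(A)\le\frac12$, and put

$$S_1=\{x\in A:M(x,A^c)<\omega/2\},\qquad S_2=\{x\notin A:M(x,A)<\omega/2\}.$$

Let $S_3$ be the complement of their union. The overlap bound gives $\operatorname{dist}(S_1,S_2)\ge h$. Either $\pi(S_3)\ge\pi(A)/2$, or both $S_1$ and $S_2$ have measure at least $\pi(A)/2$. In both cases $\pi(S_3)\ge\frac12\min\{1,h\psi\}\pi(A)$. By reversibility,

$$\int_AM(x,A^c)\,\pi(dx)\ge\frac\omega4\pi(S_3)\ge\frac\omega8\min\{1,h\psi\}\,\pi(A).$$

A reversible kernel with conductance at least $\phi$ has gap at least $\phi^2/8$ (Lawler & Sokal, 1988). Hence

$$\gamma(M)\ge\omega^2\min\{1,h\psi\}^2/512.$$

This proves the theorem for convex $V$.

It remains to show that $\psi>0$ when $U_0$ is $m$-strongly convex. Let $V_s$ be the convolution of $V$ with $N(0,s^2I)$. Then $|V_s-V|\le Gs\sqrt d$ and $\|\nabla^2V_s\|\le G/s$. For $s>G/m$, the function $U_0+V_s$ is convex. So $\pi$ lies within constant factors of a log-concave density, which implies $\psi>0$. ∎

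**Example B.1.** Let $U(q)=Lq^2/2$ up to a constant, let $g=U'$, and let $h^2L>4$. Summing (5) along the trajectory gives

$$\log(w_0/w_j)=h^2L^2(q_j^2-q_0^2)/8.$$

By (1), $q_j=a_jq_0+b_jp$, where $a_j$ is the Chebyshev polynomial of degree $|j|$ evaluated at $1-h^2L/2<-1$. Hence $|a_j|>1$ for $j\ne0$, and $w_j/w_0\to0$ as $q_0\to\infty$ for each $p$.

Given $p$, the probability of moving is at most $\sum_{0<|j|<2^K}w_j/w_0$. By dominated convergence, $P(x,\{x\})\to1$ as $x\to\infty$. Testing with the indicators of $(r,\infty)$ gives $\gamma(P)=0$. So NUTS is not geometrically ergodic.

### B.2 Neural Network Posteriors

We first treat a fixed sequence of analytic pieces. Write $\mu=h^{-2}$.

**Lemma B.2.** *Let $V_1,\dots,V_{k-1}$ be real-analytic on $\mathbb R^d$. Put $q_0=x$, $q_1=y$ and*

$$q_{j+1}=2q_j-q_{j-1}-\mu^{-1}\nabla V_j(q_j),\qquad J(x,y,\mu)=\det\frac{\partial q_k}{\partial y}.$$

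*Then there are only countably many $\mu>0$ for which $J(x,\cdot,\mu)\equiv0$ for some $x$.*

*Proof.* The set $Z=\{(x,\mu):J(x,\cdot,\mu)\equiv0\}$ is the zero set of the analytic function $\int_{|y|\le1}J^2\,dy$. Hence it is a countable union of connected analytic submanifolds (Bierstone & Milman, 1988). If $\mu$ is constant on each of them, we are done. Otherwise $Z$ contains a smooth curve $(x(\mu),\mu)$ over an open interval. We derive a contradiction.

Set $q_0=x(\mu)$, and regard the trajectory as a function of $(y,\mu)$. Define

$$\kappa=\tfrac12\sum_{j=0}^{k-1}|q_{j+1}-q_j|^2,\qquad S=\mu\kappa-\sum_{j=1}^{k-1}V_j(q_j).$$

The recursion says that the partial derivatives of this expression in $q_1,\dots,q_{k-1}$ vanish. Therefore

$$dS=\xi\cdot dq_k+\eta\,d\mu,\qquad \xi=\mu(q_k-q_{k-1}),\qquad \eta=\kappa-\mu(q_1-q_0)\cdot x'(\mu). \tag{6}$$

The map $\Theta(y,\mu)=(q_k,\mu)$ has Jacobian determinant $J=0$, so its maximal rank $r$ is at most $d$. Restrict it to a small neighbourhood of a point of rank $r$. By the constant rank theorem, we may assume that its image is an $r$-dimensional manifold $\Sigma$ and that its fibres are connected manifolds of dimension $d+1-r\ge1$. By (6), $S$ is constant on the fibres. Thus $S=s\circ\Theta$ for a smooth function $s$ on $\Sigma$.

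Fix $(b,\mu)\in\Sigma$. At every point of its fibre, the covector $(\xi,\eta)$ restricts to $ds$ on the tangent space of $\Sigma$ at $(b,\mu)$. The covectors with this property form an affine space of dimension $d+1-r$.

On the fibre, $\xi$ determines $q_{k-1}$, and hence the whole trajectory by the backward recursion. So $(\xi,\eta)$ maps the fibre continuously and injectively into an affine space of the same dimension. By invariance of domain, its image contains a non-trivial segment

$$(\xi_0+t\xi_1,\ \eta_0+t\eta_1),\qquad |t|<\varepsilon.$$

Here $\xi_1\ne0$, because $\xi$ determines $\eta$ on the fibre.

For every $t\in\mathbb R$, run the recursion backwards from $q_k=b$ and $q_{k-1}=b-(\xi_0+t\xi_1)/\mu$. The resulting points are analytic in $t$. For small $|t|$ they satisfy

$$\kappa(t)-\mu\big(q_1(t)-q_0(t)\big)\cdot x'(\mu)=\eta_0+t\eta_1,$$

so this identity holds for all $t$. Since $|q_1-q_0|\le\sqrt{2\kappa}$, the left side is at least $\kappa(t)/2-C$ for a constant $C$. But $\kappa(t)\ge|\xi_0+t\xi_1|^2/(2\mu^2)$ grows quadratically, while the right side is affine. This is a contradiction. ∎

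**Proof of Theorem 8.** Apply Lemma B.2 to every finite sequence of the functions $U_i$, and exclude the resulting countable set of step sizes.

For fixed $T$ or $K$, only $k\le T$ or $k<2^K$ will be needed. In the finite-type case this leaves finitely many sequences. Each exceptional set is then definable in the real exponential field, so it is a finite union of points and intervals (Wilkie, 1996). Being countable, it is finite.

Now fix a step size that has not been excluded.

*Proposals are absolutely continuous.* We discard closed null sets and critical points one step at a time. Koenen et al. (2021, Lemmas 3 and 5) use this technique for compositions of bijections; here we need a local version.

Fix any $x$, and parametrize trajectories by $y=q_1$, which is an invertible affine function of $p$. In these coordinates, (1) does not evaluate $g$ at $x$. We claim, by induction on $k$, that $y\mapsto q_k$ is a local diffeomorphism at a.e. $y$ and that $q_k\in\bigcup_iO_i$ for a.e. $y$.

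This is clear for $k=1$. If it holds below $k$, then a.e. $y$ lies in one of the countably many open sets

$$\{y:\ q_1\in O_{i_1},\dots,q_{k-1}\in O_{i_{k-1}}\}.$$

On such a set, $q_k$ agrees with an analytic map from Lemma B.2. Its Jacobian determinant does not vanish identically, so it vanishes only on a closed null set. Off that set, the map is a local diffeomorphism. Hence preimages of null sets under $q_k$ are null, and in particular $q_k\in\bigcup_iO_i$ for a.e. $y$.

Thus $q_k$ has an absolutely continuous law for every $x$. The same is true of $q_{-k}$, because $q_{-k}(x,p)=q_k(x,-p)$. All weights are positive, so each of our kernels has the form

$$r(x)\,\delta_x+\text{(an absolutely continuous measure)},\qquad r(x)<1. \tag{7}$$

*Convergence from almost every point.* For NUTS, this is Theorem 3(b). For $H_T$, we check Lemma A.2. Condition (ii) follows from (7).

Given $x_0$, choose $y_0$ such that $q_1,\dots,q_{T-1}\in\bigcup_iO_i$ and $\partial q_T/\partial y$ is invertible. Then $(x,y)\mapsto(x,q_T)$ is a diffeomorphism near $(x_0,y_0)$. Its image contains a product $D\times D'$ of open balls with $x_0\in D$. For every $x\in D$, the measure $H_T(x,\cdot)$ dominates a measure with positive density on $D'$.

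Suppose that $H_Tf=\pm f$. Then $f(X_1)=\pm f(X_0)$ almost surely in stationarity, so $f(x')=\pm f(x)$ for a.e. $(x,x')\in D\times D'$. Hence $f$ is a.e. constant on $D$. Since $x_0$ was arbitrary and $\mathbb R^d$ is connected, $f$ is a.e. constant. For the minus sign, this constant is zero. Conditions (i) and (iii) follow.

*Convergence from every point.* By (7), the chain leaves its initial point after a geometrically distributed time, and its law upon leaving is absolutely continuous. From such a law it converges in total variation, by the previous step and dominated convergence. Conditioning on the time of leaving completes the proof. ∎
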